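# Multicommodity Flows Over Time: The Complexity of One and Two Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional multicommodity flow over time problem asks whether given demands can be shipped through a network with capacities and transit times before a deadline. Hall, Hippler, and Skutella showed that it is polynomial on oriented trees and weakly NP-hard on series-parallel networks.

We determine its complexity for every number of independent cycles in the network, for binary input and one source and one sink per commodity. With storage at intermediate nodes, it is EXPTIME-complete already on a fixed tree with one additional arc. Without storage, it is PSPACE-complete for one cycle and EXPTIME-complete for two. In both models it is EXPTIME-complete on a fixed series-parallel digraph, and thus unconditionally has no polynomial-time algorithm there.

**Keywords:** network flow, flow over time, dynamic flow, cyclomatic number, complexity

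## 1 Introduction

Flow in a road or communication network needs time to travel, and commodities compete for an arc only if they reach it simultaneously. On a tree, transit times can be absorbed by shifting the clock at each node. On a cycle this may fail. We show that a single such cycle can make the problem as hard as it is on arbitrary networks.

**The Model.** Each arc of a digraph $G=(V,E)$ has a transit time and a capacity that bounds its inflow rate. Each commodity must be sent from its source to its sink within a time horizon $T$. Flow may be split arbitrarily, and waiting at intermediate nodes (*storage*) is either allowed or forbidden.

We measure the distance of $G$ from a forest by its *cyclomatic number* $\mu$, which is $|E|-|V|$ plus the number of components. Directions are ignored here, and two antiparallel arcs form a cycle.

**Results from the Literature.** Flows over time go back to Ford and Fulkerson [9], whose time-expanded networks give pseudo-polynomial algorithms. A single commodity can be routed in polynomial time, even with several sources and sinks [12]. With costs this becomes NP-hard [15], and Kamiyama [14] recently proved PP-hardness of the version with costs on a fixed graph. Approximation schemes for several commodities are given in [8, 10].

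The closest work is that of Hall, Hippler, and Skutella [11]. Their main hardness theorem states that the multicommodity problem and its maximization version are NP-hard on series-parallel networks, with or without storage. They also prove NP-hardness for two commodities. On the positive side, they give a polynomial algorithm for networks in which the signed transit times around every cycle sum to zero. This includes $\mu=0$. We know of no published lower bound beyond NP-hardness for the multicommodity problem, and of none for bounded $\mu$.

Binary time horizons also cause high complexity in other settings. EXPTIME-completeness is known for finite-horizon Markov decision processes [2] and for runtime bounds of linear constraint loops with a fixed number of variables [19, Theorem 45]. Reachability in symbolically specified temporal graphs is PSPACE-complete [1].

**Contribution of this Paper.** We classify the problem for every value of $\mu$; see Table 1.

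**Table 1.** Complexity of multicommodity flows over time with one source and one sink per commodity. Entries marked '\*' are proved here. All EXPTIME entries hold on fixed digraphs.

| | $\mu=0$ | $\mu=1$ | any fixed $\mu\ge2$ | series-parallel |
|---|---|---|---|---|
| with storage | poly [11] | EXPTIME-complete\* | EXPTIME-complete\* | EXPTIME-complete\* |
| without storage | poly [11] | PSPACE-complete\* | EXPTIME-complete\* | EXPTIME-complete\* |

The last column strengthens the hardness theorem of [11], and we do the same for the maximization version. With storage, hardness already arises when one edge of an oriented tree is made two-way, although every commodity then has a unique simple path. For $\mu=1$, allowing storage makes the problem strictly harder unless PSPACE = EXPTIME.

Our fixed networks carry a large constant number of commodities, so the two-commodity result of [11] is not subsumed. The PSPACE-hard networks grow with the input.

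In Section 3 we show that one cycle can simulate a circulation in an arbitrary network whose arcs open and close periodically. Section 4 derives the EXPTIME results from this simulation. Section 5 treats one cycle without storage.

## 2 Preliminaries

Arc $e$ has capacity $u_e>0$ and transit time $\tau_e\ge0$. Commodity $i\in\{1,\dots,k\}$ has a source $s_i$, a sink $t_i\ne s_i$, and a demand $d_i\ge0$. All numbers are rational and encoded in binary. The sets of arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$. Hardness refers to polynomial-time many-one reductions.

**Flows Over Time.** A flow over time consists of measurable inflow rates $f_{e,i}:[0,T-\tau_e)\to\mathbb R_{\ge0}$ with $\sum_i f_{e,i}\le u_e$. Flow entering $e$ at time $\theta$ leaves it at time $\theta+\tau_e$.

Initially, $d_i$ units of commodity $i$ are located at $s_i$. The amount of a commodity located at a node must never be negative. In the model without storage, the amount of commodity $i$ must always be zero at nodes other than $s_i$ and $t_i$.

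**Problem Definition.** The *multicommodity flow over time problem* asks whether all demands can be at their sinks at time $T$. In the *maximum* version there are no demands, and the question is whether the total amount delivered can reach a given value.

**Time-Expanded Networks.** After scaling, $T$ and all transit times are integers. The network $G^T$ has a node $(v,\theta)$ for each $v\in V$ and each *step* $\theta\in\{0,\dots,T-1\}$. For $e=(v,w)$ and $\theta+\tau_e<T$, it has an arc of capacity $u_e$ from $(v,\theta)$ to $(w,\theta+\tau_e)$. With storage, it also has uncapacitated arcs from $(v,\theta)$ to $(v,\theta+1)$.

Averaging rates over unit intervals and decomposing into paths gives the standard equivalence [8, 9]. An instance is feasible if and only if, simultaneously for all $i$, one can route $d_i$ units in $G^T$ along paths from copies of $s_i$ to copies of $t_i$. We use this description throughout. It is a linear program of exponential size, so all problems considered here belong to EXPTIME.

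## 3 Simulating Periodic Networks on One Cycle

In this section we reduce an auxiliary single-commodity problem to multicommodity flows on networks with one or two cycles.

A *switching instance* consists of a *length* $L\in\mathbb N$ and a digraph $H$ with unit capacities and without loops or isolated nodes. Parallel arcs are allowed. Each arc $h$ is of one of two kinds.

- A *delay arc* has $\tau_h=1$ and boundary values $\alpha_h,\omega_h\in[0,u_h]$.
- An *instant arc* has $\tau_h=0$ and a *timetable*. This is a period dividing $L$, given in unary, together with the residues at which the arc is closed. We put $\alpha_h=\omega_h=0$.

A *run* assigns values $x_h(\theta)\in[0,u_h]$ for $0\le\theta<L$. Closed arcs carry zero, delay arcs satisfy $x_h(L-1)=\omega_h$, and, with $x_h(-1):=\alpha_h$,

$$\sum_{h\in\delta^+(v)}x_h(\theta)=\sum_{h\in\delta^-(v)}x_h(\theta-\tau_h)\qquad\text{for all }v,\theta. \tag{1}$$

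One instant arc $g$ that is always open may be designated as the *meter*. Its *level* after $t$ steps is

$$\Lambda(t):=\sum_{\theta<t}\bigl(2x_g(\theta)-1\bigr).$$

A run is *admissible* if $\Lambda(t)\le0$ for all $t$ and $\Lambda(L)=0$. It is *shallow* if, in addition, $\Lambda(t)\ge-1$ for all $t$.

**Proposition 1.** *From a switching instance one can construct, in polynomial time, the following multicommodity flow over time instances.*

*(a) If there is no meter: an instance with $\mu=1$ that is feasible, in either model, if and only if a run exists.*

*(b) If there is a meter: an instance with $\mu=1$ that is feasible with storage if and only if an admissible run exists.*

*(c) If there is a meter: an instance with $\mu=2$ that is feasible without storage if a shallow run exists, and only if an admissible run exists.*

*The digraph, transit times, and terminals do not depend on $L$ or the boundary values. The digraph has no directed cycle. In (a) and (b), one arc has transit time $1$ and all others have transit time $0$, and the digraph can instead be chosen as an oriented tree with one two-way edge.*

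The proof has three stages. The first two use switching instances with arbitrary capacities and *prescribed totals* $X_h$. Runs of such instances must also satisfy $\sum_{\theta\ge0}x_h(\theta)=X_h$ for all arcs $h$.

### 3.1 Prescribing the Totals

Demands will fix the total flow on every arc of $H$, but we do not know these totals. We therefore interleave a run with its complement.

The instance $H_1$ has unit capacities and length $T:=2L$. Its step $2\theta+1$ plays the role of step $\theta$ of $H$. It is obtained as follows.

- Each instant arc other than the meter is open in even steps and follows its timetable in odd steps. Its total is $L$.
- Each delay arc $h$ becomes a path of two delay arcs. The first, still called $h$, has boundary values $\alpha_h,\omega_h$ and total $L$. The second has boundary values $1-\alpha_h,1-\omega_h$ and total $L+\alpha_h-\omega_h$.
- For each arc $(v,w)$ of $H$, a *reverse* instant arc $(w,v)$ is added. It is open exactly in even steps and has total $L$.
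- The meter, if present, is open exactly in odd steps. It receives a parallel twin that is open exactly in even steps. Both have total $L/2$.

**Lemma 1.** *The restrictions of the runs of $H_1$ to odd steps are exactly the runs of $H$ or, if there is a meter, exactly the runs with $\Lambda(L)=0$.*

*Proof.* Reverse arcs and the twin are closed in odd steps, and each path of two delay arcs leads from one odd step to the next. The restriction is thus a run of $H$. The total of the meter gives $\Lambda(L)=0$.

Conversely, let $x$ be such a run of $H$. In step $2\theta$, send $1-x_h(\theta)$ into each arc $h$, using the twin in place of the meter, and send $1$ on each reverse arc. In this step, the outflow and inflow at a node $v$ of $H$ equal $|\delta^+(v)|+|\delta^-(v)|$ minus the left and right side of (1), respectively. Hence they agree. The boundary values and totals are those listed above. ∎

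### 3.2 The Timetable Gadget

Next we remove all timetables. Let $h=(v,w)$ be an instant arc of $H_1$ with period $W$. Replace it by a path $v,v',w',w$ whose first arc keeps the name $h$. Add new nodes $r,r'$ and arcs $(r,v')$ and $(w',r')$. These five arcs are instant, always open, and of capacity $1$. Finally, put each of $r$ and $r'$ on its own new directed cycle of $W$ delay arcs with capacity $T$.

On each cycle, $W$ separate amounts circulate, and the $j$-th passes $r$ or $r'$ in the steps $\theta\equiv j\pmod W$. The boundary values prescribe its initial and final size. Let $n_j:=T/W$ if $h$ is closed at residue $j$, and $n_j:=0$ otherwise. We require the $j$-th amount to change from $n_j$ to $0$ on the cycle through $r$, and from $0$ to $n_j$ on the cycle through $r'$.

There are only $T/W$ steps with residue $j$. So $(r,v')$ and $(w',r')$ must carry $1$ in every closed step and $0$ in every open step. Consequently $(v',w')$ is blocked in closed steps, and the path acts like $h$ in open steps.

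The two outer arcs of the path receive total $X_h$, and the middle arc receives $X_h+\sum_jn_j$. All other new arcs carry forced values within their capacities. Their totals are sums of $W$ arithmetic progressions and are computable in polynomial time. Applying this gadget to every instant arc gives an instance $H_2$, and we have shown the following.

**Lemma 2.** *No arc of $H_2$ is ever closed, and the runs of $H_2$ restrict exactly to the runs of $H_1$.*

### 3.3 The Network

We now represent $H_2$ by commodities; in this subsection, $v$ and $h$ range over its nodes and arcs. As in Itai's reductions for static flows [13], a value is passed from one commodity to another by letting them fill an arc together. Waiting is ruled out by a count in the spirit of Little's law [16].

**The Core.** The network $G$ has a core with three nodes $a,b,c$. The arc $(b,a)$ has transit time $1$, and the arcs $(a,c)$ and $(b,c)$ have transit time $0$. All three have capacity $3\sum_hu_h$. We attach the following arcs of transit time $0$, each with a new leaf as its other end:

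- for each node $v$, an *entry arc* $A_v$ into $a$ of capacity $\sum_{h\in\delta^-(v)}u_h$;
- for each arc $h$, an entry arc $B_h$ into $b$ of capacity $u_h$;
- for each arc $h$, an *exit arc* $C_h$ out of $c$ of capacity $u_h$;
- for each arc $h$, an exit arc $D_h$ of capacity $u_h$, which leaves $a$ if $h$ is a delay arc and $c$ otherwise.

**The Commodities.** Each arc $h=(v,w)$ gives rise to the commodities below. Types 5 and 6 exist only for delay arcs. An entry or exit arc in the table stands for its leaf. The last column shows how a run $x$ is to be represented.

| type | from | to | demand | amount sent in step $\theta$ |
|---|---|---|---|---|
| 1 | $A_v$ | $C_h$ | $X_h$ | $x_h(\theta)$ |
| 2 | $B_h$ | $C_h$ | $Tu_h-X_h$ | $u_h-x_h(\theta)$ |
| 3 | $B_h$ | $D_h$ | $X_h-\omega_h$ | $x_h(\theta)$ if $\theta<T-\tau_h$ |
| 4 | $A_w$ | $D_h$ | $Tu_h-X_h+\omega_h-\alpha_h$ | $u_h-x_h(\theta-\tau_h)$ |
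| 5 | $a$ | $D_h$ | $\alpha_h$ | $\alpha_h$ if $\theta=0$ |
| 6 | $B_h$ | $b$ | $\omega_h$ | $\omega_h$ if $\theta=T-1$ |

If $H_2$ has a run, these demands are nonnegative. Summing (1) over all steps then gives

$$\sum_{h\in\delta^+(v)}X_h=\sum_{h\in\delta^-(v)}(X_h+\alpha_h-\omega_h)\qquad\text{for all }v. \tag{2}$$

Summing (1) over all nodes shows that the total flow on delay arcs is the same in every step. Hence

$$\sum_{h:\,\tau_h=1}X_h=T\sum_h\omega_h. \tag{3}$$

The reduction checks these necessary conditions. If one fails, it outputs $G$ with demands too large to be met. We assume from now on that they hold.

**Lemma 3.** *Every run of $H_2$ yields a feasible flow without storage as in the table. Conversely, in every feasible flow, even with storage, the amounts of type 1 crossing their entry arcs form a run of $H_2$.*

*Proof.* Given a run, send the listed amounts along shortest paths without waiting. The arcs $B_h$, $C_h$, and $D_h$ carry exactly $u_h$ in every step, and $A_v$ is exactly full by (1). The core capacities suffice.

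Now consider any feasible flow. The demands of the commodities assigned to an entry or exit arc add up to $T$ times its capacity; for $A_v$ this is (2). So each of these arcs is saturated by its commodities in every step.

Let the *start* of a flow path be the step in which it crosses its entry arc, and its *end* the step in which it crosses its exit arc. For type 5 define the start to be $0$, and for type 6 define the end to be $T-1$. Let $\Sigma$ be the sum of end minus start over all paths, weighted by flow.

The entry arcs have total capacity $2\sum_hu_h$, and so do the exit arcs. Since they are always saturated, their contributions to $\Sigma$ cancel. Only the ends of type 6 remain:

$$\Sigma=(T-1)\sum_h\omega_h .$$

On the other hand, no path ends before it starts. A path of type 3 belonging to a delay arc must travel from $b$ to $a$, which takes at least one step. By (3), these paths alone contribute at least

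$$\sum_{h:\,\tau_h=1}(X_h-\omega_h)=(T-1)\sum_h\omega_h .$$

Therefore end minus start is exactly $1$ on these paths and exactly $0$ on all others.

Let $x_h(\theta)$ be the amount of type 1 for $h$ with start $\theta$. Saturation of $C_h$ shows that type 2 sends $u_h-x_h(\theta)$ in step $\theta$. Saturation of $B_h$ shows that types 3 and 6 together send $x_h(\theta)$. For a delay arc, type 6 starts only in step $T-1$, when type 3 cannot start, so $x_h(T-1)=\omega_h$.

Type 5 ends only in step $0$. Thus types 3 and 5 together put $x_h(\theta-\tau_h)$ on $D_h$ in step $\theta$, where $x_h(-1)=\alpha_h$. So type 4 sends $u_h-x_h(\theta-\tau_h)$. Saturation of the arcs $A_v$ is now precisely (1). The capacity of $C_h$ gives $x_h\le u_h$, and the demand of type 1 gives the total $X_h$. ∎

*Proof of Proposition 1.* Part (a) follows from Lemmas 1–3. For the other parts, we give the type 1 commodity of the meter $g$ a new source. Let $p$ be its old source. In every feasible flow, the same lemmas yield a run $x$ of $H$ with $\Lambda(L)=0$. The commodity crosses its entry arc with amount $x_g(\theta)$ in step $2\theta+1$, and not at all in even steps.

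For (b), join the new source to $p$ by an arc of capacity $1/4$ and transit time $0$. At most $t/2$ units can pass it in the first $2t$ steps, so $\Lambda(t)\le0$. Conversely, given an admissible run, send $1/4$ in every step and store it at $p$ until it is needed. Since $\Lambda\le0$, enough flow is always available.

For (c), the new source has a single outgoing arc, with transit time $0$. Its head is joined to $p$ by two internally disjoint paths with transit times $0$ and $2$. All these arcs have capacity $1/2$. Without storage, the first arc can only be used in odd steps, and again $\Lambda(t)\le0$.

Conversely, take a shallow run. In step $2\theta+1$, send $1/2$ through the first arc. Put $-\Lambda(\theta+1)/2\in[0,1/2]$ of it on the slow path and the rest on the fast path. The amount reaching $p$ in this step is

$$\tfrac12+\tfrac12\Lambda(\theta+1)-\tfrac12\Lambda(\theta)=x_g(\theta).$$

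Nothing is left over, because $\Lambda(L)=0$.

Finally, contracting $(b,c)$ leaves the proof of Lemma 3 intact. In (a) and (b), it turns $G$ into an oriented tree with the two-way edge $\{a,b\}$. ∎

## 4 EXPTIME-Completeness Results

In this section we prove the EXPTIME entries of Table 1. Larger values of $\mu$ are obtained by adding arcs of transit time $T$, which no flow can use.

**Theorem 1.** *There is a fixed digraph with $\mu=1$, with fixed terminals and transit times, on which the multicommodity flow over time problem with storage is EXPTIME-complete. One arc has transit time $1$ and all others have transit time $0$. The digraph can be chosen without directed cycles, or as an oriented tree with one two-way edge.*

**Theorem 2.** *There is a fixed digraph with $\mu=2$ and no directed cycle, with fixed terminals and transit times, on which the problem without storage is EXPTIME-complete.*

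In both theorems the input consists of the capacities, the demands, and the time horizon.

### 4.1 Iterating a Fixed Polytope

We reduce from the following problem. Its hardness is close to results in [2, 19], where a tape is also stored in the digits of a few numbers. We include a proof because we need one fixed polytope and prescribed endpoints.

**Lemma 4.** *There are a rational polytope $P\subseteq[0,1]^d\times[0,1]^d$ and a rational point $z^*\in[0,1]^d$ for which the following is EXPTIME-hard. Given a rational $z_0\in[0,1]^d$ and $N\ge1$ in binary, decide whether there are $z_1,\dots,z_N$ with $z_N=z^*$ and $(z_{n-1},z_n)\in P$ for all $n$.*

*Proof.* A *queue machine* has a finite state set $Q$ and an alphabet $\{0,\dots,m-1\}$. In state $q$ it removes the first letter $a$ of its queue. Depending on the *branch* $j=(q,a)$, it then appends a word $w_j$ and changes state. It can simulate a step of a Turing machine by rotating the tape contents once through the queue.

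Fix such a machine for an EXPTIME-complete language. We may assume that its queue is never empty and that, exactly on acceptance, it erases the queue down to one letter and stays in a fixed configuration. It is then EXPTIME-hard to decide whether a given configuration leads to this one after $N$ steps.

*Encoding.* Let $M:=256m^2$. For a word $w=a_1\cdots a_l$ put

$$\operatorname{val}(w):=\sum_{i=1}^{l}\frac{a_i}{m}M^{1-i},\qquad \varepsilon(w):=M^{-l}.$$

Since $(m-1)/m+1/M\le1$, induction on $l$ gives $\operatorname{val}(w)+\varepsilon(w)\le1$. If $w$ begins with $a$, then $\operatorname{val}(w)$ lies in $I_a:=[a/m,\,a/m+1/M]$. These intervals are at least $1/(2m)$ apart.

Let $Z$ be the polytope of points $z=(\pi,s,e,z_{ss},z_{se},z_{ee})$, where $\pi$ is a probability vector on $Q$,

$$s,z_{ss}\in[0,1],\qquad e,z_{se},z_{ee}\in[0,1/M].$$

Let $\mathbf 1_q$ be the unit vector of state $q$. The *code* of a configuration $(q,w)$ is $(\mathbf 1_q,s,e,s^2,se,e^2)\in Z$, with $s=\operatorname{val}(w)$ and $e=\varepsilon(w)$.

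For a branch $j=(q,a)$, write $\nu=\operatorname{val}(w_j)$ and $\gamma=\varepsilon(w_j)$. The machine step acts by

$$s'=M(s+\nu e-a/m),\qquad e'=M\gamma e.$$

Define $z'_{ss},z'_{se},z'_{ee}$ by expanding $s'^2,s'e',e'^2$ and replacing $s^2,se,e^2$ by $z_{ss},z_{se},z_{ee}$. Let $\pi'$ be the unit vector of the new state. This defines an affine map $F_j$ that performs branch $j$ on codes.

Let $P$ be the convex hull of the polytopes

$$P_j:=\{(z,F_jz)\in Z\times Z:\ \pi=\mathbf 1_q,\ s\in I_a\}.$$

Let $z_0$ and $z^*$ be the codes of the initial and accepting configurations. An accepting computation gives a sequence as required. For the converse, we show that a sequence which mixes branches can never return to a code.

*A potential.* Put $\Delta_{ss}=z_{ss}-s^2$, $\Delta_{se}=z_{se}-se$, and $\Delta_{ee}=z_{ee}-e^2$. Define

$$\Gamma:=2|\Delta_{se}|+|\Delta_{ee}|,\qquad \Phi:=\Delta_{ss}+\Gamma,\qquad \varphi:=1-\max_q\pi_q,\qquad \Psi:=\Phi+\varphi .$$

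All these functions vanish on codes. Under $F_j$,

$$\Delta'_{ss}=M^2(\Delta_{ss}+2\nu\Delta_{se}+\nu^2\Delta_{ee}),\quad \Delta'_{se}=M^2\gamma(\Delta_{se}+\nu\Delta_{ee}),\quad \Delta'_{ee}=M^2\gamma^2\Delta_{ee}.$$

Since $\nu+\gamma\le1$, it follows that

$$\Phi(F_jz)\le M^2\Phi(z). \tag{4}$$

Write a point of $P$ as a convex combination $(z,z')=\sum_j\lambda_j(z^j,F_jz^j)$ of points of the $P_j$. Let $j^*$ have the largest weight, and put $\delta:=1-\lambda_{j^*}$.

*Claim.* $\Psi(z')\le M^2\Psi(z)-\delta$.

Let $\mathrm{Var}:=\sum_j\lambda_j(s^j-s)^2$. Then $\Delta_{ss}(z)=\sum_j\lambda_j\Delta_{ss}(z^j)+\mathrm{Var}$.

The points $z$ and $z^{j^*}$ differ by at most $\delta$ in $s$, and by at most $\delta/M$ in each of $e,z_{se},z_{ee}$. Their values of $\Delta_{se}$ and of $\Delta_{ee}$ thus differ by at most $3\delta/M$, and their values of $\Gamma$ by at most $9\delta/M$. Also $0\le\Gamma\le3/M$ on $Z$, so $\Gamma(z^{j^*})$ is within $3\delta/M$ of $\sum_j\lambda_j\Gamma(z^j)$. Altogether,

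$$\Bigl|\Phi(z)-\sum_j\lambda_j\Phi(z^j)-\mathrm{Var}\Bigr|\le12\delta/M. \tag{5}$$

The same estimate holds for $z'$ and the points $F_jz^j$. Their variance is at most $\delta$, because their $s$-coordinates lie in $[0,1]$ and one has weight $1-\delta$. Moreover, $\varphi(z')\le\delta$. With (4) and (5) we obtain

$$\Psi(z')\le M^2\Psi(z)-M^2\bigl(\varphi(z)+\mathrm{Var}\bigr)+(12M+3)\delta. \tag{6}$$

Let $I_a$ be an interval nearest to $s$, and let $\psi$ be the total weight of branches with a letter other than $a$. These branches have $|s^j-s|\ge1/(4m)$, so $\mathrm{Var}\ge\psi/(16m^2)$. If $q$ maximizes $\pi_q$, then $\lambda_{(q,a)}\ge1-\varphi(z)-\psi$, and thus $\delta\le\varphi(z)+\psi$. Hence

$$\varphi(z)+\mathrm{Var}\ge\frac{\delta}{16m^2}=\frac{16\delta}{M}.$$

Substituting this into (6) proves the claim.

Now let $z_0,\dots,z_N=z^*$ be a sequence as in the lemma, and let $\delta_n$ be the value of $\delta$ in step $n$. The claim gives

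$$0=\Psi(z_N)\le-\sum_{n=1}^N M^{2(N-n)}\delta_n .$$

So all $\delta_n$ vanish, and every step lies in a single $P_j$. A code determines its branch, since the intervals $I_a$ are disjoint. By induction, $z_n$ is the code of the $n$-th configuration, and the machine accepts. ∎

### 4.2 The Memory Gadget

We now build a switching instance that iterates $P$.

**Cells.** A *cell* holds a value $y\in[-1,1]$. It has one *rail* for each of the two *literals* $\ell\in\{y,-y\}$. A rail consists of nodes $\ell^{\rm in},\ell^{\rm out}$, a delay arc $(\ell^{\rm out},\ell^{\rm in})$ that carries $(1+\ell)/2$, and three instant arcs

$$(\ell^{\rm in},\ell^{\rm out}),\qquad(\ell^{\rm in},\operatorname{tail}(g)),\qquad(\operatorname{head}(g),\ell^{\rm out}).$$

All cells share the meter $g$. When a rail is *selected*, the first of these three arcs is closed and the other two are open. Otherwise only the first is open. We use three kinds of steps.

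- *Idle.* No rail is selected. All values are kept, and the level falls by $1$.
- *Read $\ell$.* Only the rail of $\ell$ is selected. All values are kept, and the level changes by the value of $\ell$.
- *Reset $y$.* Both rails of $y$ are selected. One unit passes the meter and is split arbitrarily between them. So $y$ takes any value in $[-1,1]$, other values are kept, and the level rises by $1$.

**Instructions.** To *choose* $y$, we idle and then reset $y$. To *test* an inequality $\ell_1+\dots+\ell_r\le0$, we use a cell $y_*$ of constant value $1/2$ and read

$$-y_*,\ \ell_1,\dots,\ell_r,\ y_*,\qquad -y_*,\ -\ell_r,\dots,-\ell_1,\ y_* .$$

In every run, both instructions restore the level, so each begins at level $0$. Halfway through a test, the level is $\ell_1+\dots+\ell_r$. An admissible run therefore satisfies every tested inequality.

Conversely, suppose that the inequality holds and $\sum_i|\ell_i|\le1/2$. Then the level stays in $[-1,0]$ during the test. It also stays there during a choice.

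*Proof of Theorems 1 and 2.* We use cells $y=(y_1,\dots,y_d)$ and $y'=(y'_1,\dots,y'_d)$, as well as $y_0$ and $y_*$. Describe $P$ by integer inequalities and homogenize them with $y_0$. For $y_0>0$ they express $(y/y_0,y'/y_0)\in P$. Each has the form $\ell_1+\dots+\ell_r\le0$, with repeated literals allowed. The equation $y=y'$ can be written as $2d$ inequalities of this form. Let $K$ bound the number of literals in any of these inequalities, and put $\eta:=1/(2K)$.

A *round* consists of the following instructions:

1. Choose all cells of $y'$.
2. Test the inequalities of $P$.
3. Choose all cells of $y$.
4. Test $y=y'$.

A round has a fixed number $W$ of steps, and repeating it defines timetables of period $W$. Let $L:=NW$. The boundary values prescribe $y=y'=\eta z_0$ at the beginning and $y=y'=\eta z^*$ at the end. At both ends they prescribe $y_0=\eta$ and $y_*=1/2$. These two cells are never reset.

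In an admissible run, the values of $y/\eta$ after the rounds form a sequence as in Lemma 4. Conversely, given such a sequence, choose $y'=\eta z_n$ and then $y=\eta z_n$ in round $n$. All tested literals have absolute value at most $\eta$, so this run is shallow.

Only $L$ and the boundary values depend on the input. Parts (b) and (c) of Proposition 1 now give the two theorems. ∎

### 4.3 Series-Parallel Networks

A digraph is *two-terminal series-parallel* if it arises from single arcs by series and parallel compositions.

**Theorem 3.** *In each of the models with and without storage, the multicommodity flow over time problem is EXPTIME-complete on a fixed two-terminal series-parallel digraph. In both models, the maximum version is EXPTIME-complete on the class of two-terminal series-parallel digraphs.*

*Proof.* Take the network of Theorem 1 or 2 with core $a,b,c$. Add nodes $s,t$ and the following unusable arcs of transit time $T$:

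- from $s$ to every old node of in-degree zero from which $b$ is reachable;
- from $b$ to every other old node of in-degree zero;
- from the head of every exit arc at $a$ to $c$;
- from the head of every exit arc at $c$ to $t$.

An in-tree whose leaves are all joined from one node is series-parallel. This remains true if arcs are replaced by series-parallel pieces. We thus obtain series-parallel pieces from $s$ to $b$, from $b$ to $a$, from $a$ to $c$, and from $c$ to $t$. The remaining arc $(b,c)$ is parallel to the series composition of the two middle pieces. This proves the first statement.

**Maximum Multicommodity Flow Over Time.** Before adding the unusable arcs, drop the commodities with demand zero and modify each remaining commodity $i$ as follows. Its new source is the tail of a new arc $e_i$ with transit time $0$. Join the head of $e_i$ to $s_i$ by the storage chain of [11]. This is a series of pairs of parallel paths with transit times $0$ and $2^j$, for $0\le j\le\lceil\log_2T\rceil$.

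Also add a new commodity whose source is joined to the tail of $e_i$ by an arc of transit time $1$, and whose sink is the head of $e_i$. All new arcs have capacity $d_i$.

These two commodities together deliver at most $Td_i$. In case of equality they saturate $e_i$ in step $0$, so commodity $i$ delivers at least $d_i$. Conversely, if the original instance is feasible, commodity $i$ can use $e_i$ in step $0$ and be delayed as needed in the chain. The new commodity fills $e_i$ in all other steps.

Hence the value $T\sum_id_i$ is attainable exactly if the original instance is feasible. The completion to a series-parallel digraph works as before. ∎

## 5 One Cycle and no Intermediate Storage

In this section we settle the remaining entry of Table 1. In particular, the second cycle in Theorem 2 is necessary unless PSPACE = EXPTIME.

**Theorem 4.** *The multicommodity flow over time problem without storage, with one source and one sink per commodity, is PSPACE-complete on networks with $\mu=1$. Hardness holds when one arc has transit time $1$ and all others have transit time $0$.*

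### 5.1 Membership in PSPACE

We use a result of Fenner, Gurjar, and Thierauf [7]; see also [18]. Minimum-weight perfect matching in bipartite graphs with integer weights given in unary has uniform circuits of quasi-polynomial size and polylogarithmic depth. By the usual simulation of depth by space [5], it is solvable in polylogarithmic space.

Scale all data to integers. If the signed transit times around the cycle of $G$ sum to zero, the algorithm of [11] applies.

Otherwise, $G^T$ is a forest when directions are ignored. Indeed, a cycle in $G^T$ would project to a closed walk in $G$ that never immediately retraces an arc. Such a walk winds around the cycle of $G$ a nonzero number of times. It therefore cannot return to the step in which it began.

Let $U:=T\sum_eu_e$. For every commodity $i$ and every directed path in $G^T$ from a copy of $s_i$ to a copy of $t_i$, add a *return arc* from the end of the path to its beginning. This arc has capacity $U$ and label $i$.

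A forest carries no nonzero circulation, even with signed values. Hence every circulation in the enlarged network is the sum of the cycles closed by its return arcs. Feasible circulations thus correspond exactly to feasible multicommodity path flows.

The set $\mathcal D\subseteq[0,U]^k$ of feasible demand vectors is therefore the image of a circulation polytope under the map that sums the return arcs of each label. So $\mathcal D$ is a polytope with integer vertices. It is consequently described by integer inequalities, each of size polynomial in $k$ and $\log U$ [17, Theorem 10.2]. It follows that $d\notin\mathcal D$ if and only if

$$\langle w,d\rangle>\max\{\langle w,d'\rangle:d'\in\mathcal D\}$$

for some integer vector $w$ of polynomial size. We enumerate all such $w$.

The right side is the maximum profit of a circulation in which return arcs labeled $i$ have profit $w_i$ and all other arcs have profit $0$. Split every arc into arcs of unit capacity. Form a bipartite graph with a left and a right copy of each unit arc. Join the left copy of $e$ to its own right copy with weight $0$. Also join it to the right copy of each $e'$ with $\operatorname{tail}(e')=\operatorname{head}(e)$, with the profit of $e$ as weight.

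Perfect matchings describe unions of arc-disjoint closed trails, that is, integral circulations. So the maximum matching weight is the required profit. Negating and shifting the weights turns this into a minimization problem.

The bipartite graph, with unary weights, has exponential size. Each bit of its description is computable in polynomial space, since reachability in $G^T$ is. We run the matching algorithm and recompute its input bits on demand. This takes polynomial space.

### 5.2 PSPACE-Hardness

We reduce from deciding a formula $\exists\xi_1\forall\xi_2\cdots\forall\xi_n\,\phi$, with $n$ even and $\phi$ in conjunctive normal form. The formula is turned into a long product of permutations by Barrington's method [3], which Cai and Furst [6] applied to PSPACE. We then evaluate this product with timetables of short periods.

**A Product of Permutations.** Label each leaf $v\in\{0,1\}^n$ of the complete binary tree with $\phi(v)$, and each inner node with the NAND of its children. Two levels of NAND form an OR of ANDs, so the root carries the truth value of the formula.

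There are two 5-cycles in $S_5$ whose commutator is a 5-cycle [3]. By conjugation, for every 5-cycle $\sigma$ we can fix 5-cycles $\beta,\gamma$ with $\beta\gamma\beta^{-1}\gamma^{-1}=\sigma^{-1}$. Products are read from left to right.

Define words $w(v,\sigma)$ over $S_5$ of length $8^{n-|v|}$. At a leaf, the word is $\sigma$ if $\phi(v)$ holds and the identity otherwise. At an inner node it is

$$w(v0,\beta)\;w(v1,\gamma)\;w(v0,\beta^{-1})\;w(v1,\gamma^{-1})\;\sigma ,$$

padded with identities. By induction, the product of $w(v,\sigma)$ is $\sigma$ if $v$ is labeled true and the identity otherwise.

Fix a 5-cycle $\sigma_0$. Let $\pi_0,\pi_1,\dots$ be the word for the root and $\sigma_0$, continued by identities. Given $\phi$ and $\theta$ in binary, $\pi_\theta$ is computable in logarithmic space. One scans the octal digits of $\theta$, keeping only the current 5-cycle. A digit of at least $4$ leads to the final letter or the padding. If no such digit occurs, one evaluates $\phi$ on the parities of the digits.

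**Reading the Time.** Let $p_1,\dots,p_{3n}$ be the first $3n$ primes, which are polynomially bounded, and put $L:=\prod_ip_i\ge8^n$. As in [4], we convert from residues to binary using a precomputed table. Let $E_{i,r}\in\{0,\dots,L-1\}$ be congruent to $r$ modulo $p_i$ and to $0$ modulo the other primes. For $0\le\theta<L$,

$$\theta=\sum_iE_{i,\,\theta\bmod p_i}-\kappa L,$$

where $\kappa<3n$ is the largest integer that leaves a nonnegative result.

Iterated addition, subtraction, and comparison need only logarithmic space. Hence there is a deterministic logarithmic-space machine that maps $j\in\{1,\dots,5\}$ to $\pi_\theta(j)$. It has read-only access to $\phi$, $L$, the table, and the bits $[\theta\equiv r\pmod{p_i}]$. We include $j$ in its start configuration and equip it with a step counter.

**The Switching Instance.** The nodes of $H$ are the polynomially many configurations of this machine, together with nodes $o_1,\dots,o_5$. Isolated nodes are omitted. Transitions become instant arcs. A configuration that reads the bit $[\theta\equiv r\pmod{p_i}]$ has two outgoing arcs with complementary timetables of period $p_i$. All other transitions are always open.

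Each halting configuration with result $j$ has an always open instant arc to $o_j$. The $j$-th delay arc leads from $o_j$ to the start configuration for $j$. The initial value is $1$ on delay arc $1$, and the final value is $1$ on delay arc $\sigma_0(1)$. All other boundary values are $0$.

The instant arcs form no directed cycle, because of the step counter. In every step, each node has at most one open outgoing arc. So (1) forces the single unit of flow to follow the machine. If it arrives on delay arc $j$ in step $\theta$, it leaves on delay arc $\pi_\theta(j)$.

Since $\sigma_0(1)\ne1$, the final values are met exactly if the formula is true. Proposition 1(a) completes the proof of Theorem 4. ∎
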